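# Derandomizing Stochastic Rounding for High-Dimensional Proximal Gradient Algorithms with Reproducible Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $b$ bits per variable, the proximal gradient algorithm reaches an error of order $4^{-b}$ under stochastic rounding, but can stall at order $2^{-b}$ under rounding to nearest. We ask whether this gain requires randomness, counting every bit that a method keeps between oracle calls. It does not when repeated calls return the same answer. A deterministic method solves $n$-dimensional convex composite problems to accuracy $\varepsilon$ with $O(\kappa)$ exact evaluations of the proximal gradient map and the objective, using $(\frac12+o(1))\,n\log_2\kappa+O(\kappa)$ bits. Here $\kappa=LR^2/\varepsilon$, $L$ is the smoothness constant, and $R$ bounds the norm of a solution. For $n\ge\kappa$ this memory is optimal, including its leading constant, even among randomized methods. When the oracle returns only gradients, with bounded adversarial errors that may change between calls, randomness does help. Every deterministic method then needs $(2-o(1))\ell$ bits per variable to keep its normalized long-run average regret below $2^{-\ell}$, whereas stochastic rounding needs $\ell+O(1)$.

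## 1. Introduction

Sparse regression, constrained control and many estimation tasks lead to the *composite problem*

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x):=g(x)+h(x),\tag{1}$$

where $g$ is smooth and convex, and $h$ is convex with a computable proximal operator. When (1) is solved on fixed-point hardware, the word length limits the attainable accuracy.

Hamadouche, Wu, Wallace and Mota [1] analysed proximal gradient algorithms with computational errors in two ways. Their deterministic bounds hold for arbitrary errors. Their sharper probabilistic bounds assume that the errors have conditional mean zero. As they point out, the errors of an actual machine are deterministic, so this assumption may fail. Stochastic rounding enforces it by drawing random bits. We study whether a deterministic machine can enforce its consequences without longer words.

### 1.1. Problem statement

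Consider the rounded proximal gradient algorithm

$$y^k=\operatorname{prox}_{h/L}\Big(x^k-\tfrac1L\big(\nabla g(x^k)+\epsilon^k\big)\Big),\qquad x^{k+1}=y^k+r^k,\tag{2}$$

where $\epsilon^k$ is the gradient error and $r^k$ is the rounding error, with $\|r^k\|\le\rho$. Rounding enters the convergence bound through

$$\frac LT\sum_{k<T}\Big(\langle r^k,y^k-x^\star\rangle+\tfrac12\|r^k\|^2\Big).$$

If the iterates lie in a ball of radius $R$, the first term can be of order $L\rho R$. For zero-mean errors it averages out, leaving $L\rho^2$. Since $\rho\asymp R2^{-b}$, the two analyses require about $\log_2\kappa$ and $\frac12\log_2\kappa$ bits per variable, respectively.

Error feedback removes the first term by storing the digits lost in rounding, but those digits occupy memory too. Our goal is *to determine whether a deterministic method can attain the smaller word length when all of its storage is counted*.

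### 1.2. Our approach

For the upper bounds, one scalar offset controls the rounding of the whole vector. We choose it greedily against the accumulated rounding error. That error is never stored in full. It is recomputed, one block of coordinates at a time, by replaying the trajectory from the short list of past offsets. A recursion over length scales makes the cost of replay almost linear, and a short accelerated inner loop removes the remaining overhead.

For the lower bound, we show that a small memory must lose information about sums of recent gradients at some time scale. We then resample the time intervals of that length. The resampling preserves the states at their endpoints and aligns all the lost information with one direction.

### 1.3. Applications

The upper bounds apply when gradients are computed from fixed data by a deterministic routine, as in LASSO or a single instance of model predictive control. They also apply to nonsmooth convex functions with a fixed subgradient routine. The lower bound applies to online problems, where past gradients cannot be requested again. These are complexity results. We report no experiments, and the constants of the recursive method are large.

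### 1.4. Contributions

- For reproducible errors, we give a deterministic rounding rule for (2) with the error floor of stochastic rounding. It uses a nearly quadratic number of calls and, in high dimension, $o(1)$ extra bits per variable (Theorem 1).
- For exact oracles that also return objective values, we reduce the number of calls to $O(\kappa)$. The word length is $(\frac12+o(1))\log_2\kappa$ when $n\ge\kappa$, which is optimal (Theorems 2 and 3, Proposition 1).
- For non-reproducible errors, we prove that every deterministic method needs asymptotically twice the word length of stochastic rounding for the same regret guarantee (Theorem 4).

### 1.5. Organization

Section 2 discusses earlier work. Section 3 defines the models and states the results, which are proved in Section 4. Section 5 concludes, and the appendix lists the standard facts that we use.

## 2. Related Work

### 2.1. Approximate proximal gradient

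Schmidt, Le Roux and Bach [2] bounded the effect of gradient and proximal errors through sums of their norms. Worst-case analyses also underlie fixed-point solvers for embedded control [3, 4]. The analysis in [1] keeps the inner products between the errors and the direction to a solution, and bounds their sum by martingale concentration. Theorem 1 gives a bound of that type for the rounding of the iterates, with no statistical assumption.

### 2.2. Stochastic rounding

Connolly, Higham and Mary [5] showed that stochastic rounding produces mean-independent errors; see [6] for a recent survey. Golovin et al. [7] used it to reduce the memory of online gradient descent. Its effect on gradient methods is studied further in [8, 9], and training without high-precision copies of the weights in [10]. The guarantees for stochastic rounding quoted below are of this known kind.

### 2.3. Optimization with limited memory

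We use the memory model of Woodworth and Srebro [11]. For $G$-Lipschitz functions, they proved that $n\log_2(GR/2\varepsilon)$ bits are necessary. Their deterministic gradient method stores each vector with about $2n\log_2(GR/\varepsilon)$ bits. Later work concerns the range between linear and quadratic memory [12, 13, 14], and the algorithms of [13] already save memory by recomputation. We know of no earlier deterministic method that attains the leading constant of the counting bound with a dimension-free number of calls.

Our greedy rule is an instance of the method of conditional expectations [15]. Replay from nested checkpoints is standard in automatic differentiation [16]. Recursively combining relaxation steps into deeper cuts is an idea of Chubanov [17].

Deterministic finite-state lower bounds are known for scalar prediction [18] and approximate counting [19]. Braverman, Garg and Woodruff [20] counted information over several time scales in the coin problem. Our Lemma 2 uses the Rosenblatt transform [21], and is a version for the cube of a known entropy–transport inequality for Gaussian measure (see [22]).

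## 3. Main Results

Throughout, $\|\cdot\|$ is the Euclidean norm, $\log$ has base two, and $C$ denotes absolute constants.

### 3.1. Setup and algorithms

**Assumption 1.** The function $h$ is closed, proper and convex. The function $g$ is convex with an $L$-Lipschitz gradient on $\mathbb R^n$. Problem (1) has a solution $x^\star$ with $\|x^\star\|\le R$.

We write $f^\star=f(x^\star)$ and $\mathcal P(x)=\operatorname{prox}_{h/L}(x-\nabla g(x)/L)$.

**Definition 1.** A *deterministic method with $M$ bits* has a state in $\{0,1\}^M$ with a fixed initial value. Each query is a function of the state. The next state is a function of the current state and the oracle's answer. The output is a function of the final state.

As in [11], computation between calls is unrestricted. Our upper bounds count all clocks and tables in $M$. A method may mark a call as *main* before seeing its answer. The main calls define its iterates $x^0,\dots,x^{T-1}$, and all other calls are *auxiliary*.

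Theorems 1 and 4 use the box $\mathcal X=[-D,D]^n$, with $R=D\sqrt n$. Its $b$-bit fixed-point grid $\mathcal G$ has spacing $\Delta=2D/(2^b-1)$, and we put

$$\rho=\Delta\sqrt n=\frac{2R}{2^b-1}.$$

For an integer $Q\ge1$ and an offset $u\in\{0,\dots,Q-1\}$, define entrywise

$$q_u(v)=\lfloor v+(u/Q)\mathbf 1\rfloor,\qquad \tilde v=\lfloor Qv\rfloor/Q .$$

Thus $q_u$ rounds each entry of $v$ up or down.

**Lemma 1 (Greedy offsets).** Let $v_i,c_i\in\mathbb R^n$, with $\|c_i\|\le1$, depend arbitrarily on $u_0,\dots,u_{i-1}$. Put $\tilde e_i=q_{u_i}(v_i)-\tilde v_i$, and choose $u_i$ as the smallest minimizer of

$$\Psi_{i+1}=\Big\|\sum_{l\le i}\tilde e_l\Big\|^2+\Big(\sum_{l\le i}\langle\tilde e_l,c_l\rangle\Big)^2.\tag{3}$$

Then the errors $e_i=q_{u_i}(v_i)-v_i$ satisfy $\|e_i\|\le\sqrt n$ and, for $k\le Q$,

$$\Big\|\sum_{i<k}e_i\Big\|\le2\sqrt{kn},\qquad\Big|\sum_{i<k}\langle e_i,c_i\rangle\Big|\le2\sqrt{kn}.\tag{4}$$

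If the offsets are instead independent and uniform, both bounds in (4) hold in expectation.

*Proof.* See Section 4.1.

### 3.2. Error models and assumptions

A gradient oracle answers a query $x$ with $w=\nabla g(x)+\epsilon$.

**Model 1 (Reproducible errors).** The error is a fixed but arbitrary function of $x$.

**Model 2 (Non-reproducible errors).** An adversary chooses the error anew at each call. The oracle returns only $w$.

For the answers $w^k$ to the main calls, define the average regret

$$\operatorname{Reg}_T=\max_{z\in\mathcal X}\frac1T\sum_{k<T}\langle w^k,x^k-z\rangle .$$

When $h$ is the indicator of $\mathcal X$ and the iterates lie in $\mathcal X$, convexity gives

$$\frac1T\sum_{k<T}\big(f(x^k)-f^\star\big)\le\operatorname{Reg}_T+\frac1T\sum_{k<T}\langle\epsilon^k,x^\star-x^k\rangle.\tag{5}$$

The last term is due to the oracle, and the regret is due to the method. In statements about regret we assume $|w^k|\le\delta\mathbf 1$ entrywise and put $G=\delta\sqrt n$.

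### 3.3. Proximal gradient with reproducible errors

**Theorem 1 (Deterministic rounding by replay).** Let $T\ge2$ and $B\ge1$ be integers. There is a deterministic method with

$$nb+O\Big(\frac{n\log T}{B}+T\big(b+\log(nT)\big)\Big)$$

bits that, given an oracle for any fixed map $\Phi:\mathcal G\to\mathcal X$, makes at most $2BT^2$ calls and has the following property. Each iterate $x^{k+1}\in\mathcal G$ is obtained by rounding the entries of $y^k=\Phi(x^k)$ up or down, and

$$\max_{z\in\mathcal X}\sum_{k<T}\big(\|x^{k+1}-z\|^2-\|y^k-z\|^2\big)\le4R^2+5T\rho^2.\tag{6}$$

**Corollary 1.1.** Let Assumption 1 and Model 1 hold.

(a) If $\operatorname{dom}h\subseteq\mathcal X$, algorithm (2) with this rounding satisfies

$$\frac1T\sum_{k<T}\big(f(y^k)-f^\star\big)\le\frac{4LR^2}{T}+\frac52L\rho^2+\frac1T\sum_{k<T}\langle\epsilon^k,x^\star-y^k\rangle .$$

(b) Projected gradient on $\mathcal X$, with this rounding and a suitable constant stepsize, satisfies

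$$\operatorname{Reg}_T\le G\sqrt{8R^2/T+5\rho^2}.\tag{7}$$

*Proof.* See Section 4.2 for both statements.

With $B=\lceil\log^2T\rceil$, the extra storage per variable tends to zero when $T\to\infty$ and $n\gg T(b+\log(nT))$. Rounding to nearest cannot give (a). If $h$ is the indicator of $\mathcal X$ and $g$ is linear with all partial derivatives equal to $L\Delta/3$, it never leaves the worst corner, where the error is $\frac23L\rho R$.

The next result reduces the cost of replay. We state it for an arbitrary vector field, so that it covers smooth and nonsmooth problems together.

**Theorem 2 (Recursive replay).** Let $N=R/\lambda\ge2$, and let $1\le J\le\log N$ be an integer. There is a deterministic method with the following property. Given an oracle for any fixed map $a:\mathbb R^n\to\mathbb R^n$ with $\|a(x)\|\le1$, it queries points of norm at most $15\cdot4^JR$. For every $z$ with $\|z\|\le R$, one of these points satisfies

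$$\langle a(x),z-x\rangle<\lambda.\tag{8}$$

The method can be implemented with either of the following budgets.

| | Bits | Calls |
|---|---|---|
| (a) | $n(\log N+CJ)+C^JN^2\log N$ | $(C\log N)^{J+1}N^{2+2/J}$ |
| (b) | $n(\log N+CJ)+CN^{2/J}\log^2N$ | $(C\log^2N)^JN^4$ |

*Proof.* See Section 4.3.

**Corollary 2.1.** Let Assumption 1 hold, let $\kappa=LR^2/\varepsilon\ge4$, and fix $\eta>0$. Suppose the oracle returns $\mathcal P(x)$ and $f(\mathcal P(x))$. A deterministic method outputs $x$ with $f(\mathcal P(x))-f^\star\le\varepsilon$ using

$$n\big(\tfrac12\log\kappa+O_\eta(1)\big)+O_\eta(\kappa^{1+\eta})\ \text{ bits and }\ O_\eta(\kappa^{1+\eta})\ \text{ calls}.$$

The additive memory term can be lowered to $O_\eta(\kappa^\eta)$ at the price of $O_\eta(\kappa^{2+\eta})$ calls.

The same bounds, with $\kappa=(GR/\varepsilon)^2\ge4$, hold for finding an $\varepsilon$-minimizer of a $G$-Lipschitz convex function on $\mathbb R^n$ that has a minimizer of norm at most $R$. In that case the oracle returns the value and a subgradient that depends only on the query.

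*Proof.* See Section 4.4.

### 3.4. Accelerated inner iterations

For problem (1), a lower-order number of additional bits restores the iteration complexity of the basic proximal gradient algorithm.

**Theorem 3 (No asymptotic slowdown).** Let Assumption 1 hold, let $\kappa=LR^2/\varepsilon$ exceed an absolute constant, and suppose the oracle returns $\mathcal P(x)$ and $f(\mathcal P(x))$. A deterministic method outputs $x$ with $f(\mathcal P(x))-f^\star\le\varepsilon$ using $O(\kappa)$ calls and

$$n\Big(\tfrac12\log\kappa+O\big(\sqrt{\log\kappa\,\log\log\kappa}\big)\Big)+O(\kappa)\ \text{ bits}.$$

The leading term is optimal by the usual counting argument (compare [11]).

**Proposition 1.** Suppose a possibly randomized method, whose output is a fixed function of $M$ bits, achieves $f(\mathcal P(x))-f^\star\le\varepsilon$ with probability at least $1/2$ on every problem satisfying Assumption 1. Then $M\ge\frac n2\log(\kappa/8)-1$.

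*Proof.* See Section 4.5 for both statements.

### 3.5. Non-reproducible errors

With random offsets, (7) holds in expectation under Model 2, without replay. Stochastic rounding therefore attains expected regret $2^{-\ell}GR$ with $\ell+O(1)$ bits per variable once $T\ge C4^\ell$. Rounding to nearest guarantees

$$\operatorname{Reg}_T\le G\sqrt{4R^2/T+2\rho R},\tag{9}$$

so it suffices to give it $2\ell+O(1)$ bits. Both claims are checked in Section 4.2. The next theorem shows that no deterministic method improves the factor two. It covers every number format and every form of error feedback.

**Theorem 4 (Lower bound without reproducibility).** Let $n,\ell\ge1$ and $T\ge2\cdot4^\ell$ be integers. Under Model 2, consider a deterministic method with $T$ main calls and at most

$$n\,(2\ell-5\log\ell-8)$$

bits. It may be told the index of the current main call for free.

(a) There are answers with $|w|\le\delta\mathbf 1$ for which $\operatorname{Reg}_T>2^{-\ell}GR$.

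(b) Suppose also that $n\ge\ell/2+1$ and that all queries lie in $\mathcal X$. Put $\mu=2^{-\ell}G/(8R)$. There are $x^\star\in\mathcal X$ and answers with $|w|\le\delta\mathbf 1$ such that, for $g(x)=\frac\mu2\|x-x^\star\|^2$, the errors satisfy

$$|\epsilon|\le2\delta\mathbf 1\ \text{ at every call},\qquad\sum_{k<T}\langle\epsilon^k,x^\star-x^k\rangle\le0,\tag{10}$$

and yet the output $\hat x$ has $g(\hat x)-g(x^\star)\ge2^{-\ell}GR/1600$.

*Proof.* See Section 4.6.

By (5), errors satisfying (10) do not harm stochastic rounding: a uniformly chosen iterate has expected error at most the right side of (7). For $b$ bits per variable, the regret floors compare as follows.

| Method | Errors | Floor of $\operatorname{Reg}_T/(GR)$ |
|---|---|---|
| Stochastic rounding | Model 1 or 2 | $O(2^{-b})$ in expectation |
| Deterministic replay, $n$ large | Model 1 | $O(2^{-b})$ |
| Best deterministic method | Model 2 | $2^{-b/2}$, up to a factor $O(b^{5/2})$ |

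## 4. Proofs

### 4.1. Proof of Lemma 1

We have $q_u(v)=\lfloor(\lfloor Qv\rfloor+u\mathbf 1)/Q\rfloor$. For uniform $u$, this vector has mean $\tilde v$, and each entry takes at most two consecutive integer values. Hence $\mathbb E\tilde e_i=0$ and $\mathbb E\|\tilde e_i\|^2\le n/4$.

Expanding (3) and using $\|c_i\|\le1$, the average of $\Psi_{i+1}$ over $u_i$ is at most $\Psi_i+n/2$. Starting from $\Psi_0=0$, greedy offsets therefore give $\Psi_k\le kn/2$. Random offsets give the same bound in expectation.

Finally, $\|e_i-\tilde e_i\|\le\sqrt n/Q$. Each left side of (4) is thus at most $\sqrt{\Psi_k}+k\sqrt n/Q$, and $\sqrt{kn/2}+\sqrt n\le2\sqrt{kn}$. The random case follows by Jensen's inequality. ∎

### 4.2. Proof of Theorem 1 and Corollary 1.1

Let $x^0$ be a fixed corner of $\mathcal X$. Apply Lemma 1 with $Q=T$ and

$$v_k=\frac{y^k-x^k}{\Delta},\qquad\tilde y^k=x^k+\Delta\tilde v_k,\qquad c_k=\frac{\tilde y^k}{R},\qquad x^{k+1}=x^k+\Delta q_{u_k}(v_k).$$

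Both $\tilde y^k$ and $x^{k+1}$ lie in $\mathcal X$, and $r^k=x^{k+1}-y^k=\Delta e_k$. For every $z$,

$$\|x^{k+1}-z\|^2-\|y^k-z\|^2=2\langle r^k,\tilde y^k-z\rangle+\|x^{k+1}-\tilde y^k\|^2-\|y^k-\tilde y^k\|^2 .$$

For $z\in\mathcal X$, (4) bounds the sum over $k$ by $8\rho R\sqrt T+T\rho^2\le4R^2+5T\rho^2$. This is (6).

It remains to compute the offsets. Split the coordinates into at most $B$ blocks of size at most $\lceil n/B\rceil$, and suppose $u_0,\dots,u_{k-1}$ are stored. For each candidate $u_k$, both $\|\sum_l\tilde e_l\|^2$ and $\sum_l\langle\tilde e_l,c_l\rangle$ are sums over coordinates. We keep two counters per candidate and process each block as follows.

1. Reset the iterate to $x^0$.
2. Repeat steps $0,\dots,k-1$ with the stored offsets, overwriting the iterate. Accumulate the block of $\sum_l\tilde e_l$ and the block's share of $\sum_l\langle\tilde e_l,c_l\rangle$.
3. Query $x^k$ and add the block's contribution to every counter.

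Because $\Phi$ is fixed, every replay follows the same trajectory. The counters then determine $u_k$.

The entries of $Q\sum_l\tilde e_l$ are integers of magnitude at most $T^2$, so a block takes $O(\lceil n/B\rceil\log T)$ bits. Each counter is a fixed multiple of an integer with $O(b+\log(nT))$ bits. The offsets take $O(T\log T)$ bits. A final replay supplies the main calls, for a total of at most $BT(T+1)/2+T\le2BT^2$ calls. This proves the theorem.

For (a), sum (A.1) with $z=x^\star$, and use (6) and $\|x^0-x^\star\|\le2R$.

For (b), let $y^k$ be the projection of $x^k-sw^k$ onto $\mathcal X$. Then, for $z\in\mathcal X$,

$$\langle w^k,x^k-z\rangle\le\frac{\|x^k-z\|^2-\|y^k-z\|^2}{2s}+\frac{sG^2}{2}.$$

Summing gives $\operatorname{Reg}_T\le(8R^2/T+5\rho^2)/(2s)+sG^2/2$, and optimizing $s$ gives (7).

With random offsets, Lemma 1 gives (6), and hence (7), in expectation, even if the answers depend on the past. With rounding to nearest, each term of (6) equals $\langle r^k,x^{k+1}+y^k-2z\rangle\le2\rho R$, which gives (9). ∎

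### 4.3. Proof of Theorem 2

Set

$$K=\lceil100N^{1/J}\rceil,\qquad\lambda_j=(0.03K)^j\lambda/2,\qquad s_j=\lambda_{j-1}/20,\qquad P=\lceil32\cdot4^JN\rceil,$$

and let $\Lambda=n^{-1/2}\mathbb Z^n$. Then $\lambda_j\ge3\lambda_{j-1}$ and $R<\lambda_J\le4^JR$.

**The recursion.** We define maps $a_0,\dots,a_J$ into the unit ball. Let $a_0(x)$ be $a(x)$ rounded entrywise toward zero onto $\Lambda/P$, so that $\|a_0(x)-a(x)\|\le1/P$.

Given $a_{j-1}$ and a centre $x$, start from $y_0=0$ and run the walk

$$w_i=a_{j-1}(x+s_jy_i),\qquad y_{i+1}=y_i+n^{-1/2}q_{u_i}(\sqrt n\,w_i)=:y_i+w_i+e_i .$$

The offsets are those of Lemma 1 with $Q=K^2$ and $c_i=y_i/(6K)$. Stop at the first index $\tau$ with $\tau=K^2$ or $\|y_\tau\|>6K$, and put

$$a_j(x)=\frac1{10K}\sum_{i<\tau}w_i .$$

After rescaling by $\sqrt n$, Lemma 1 gives

$$\|e_i\|\le1,\qquad\Big\|\sum_{i<\tau}e_i\Big\|\le2K,\qquad\Big|\sum_{i<\tau}\langle e_i,y_i\rangle\Big|\le12K^2.\tag{11}$$

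Since $\|y_\tau\|\le6K+2\le8K$, we have $\|\sum_i w_i\|\le10K$. Thus $\|a_j(x)\|\le1$.

**Each level deepens the cut.** Suppose $\langle w_i,z-x-s_jy_i\rangle\ge\lambda_{j-1}$ for all $i<\tau$. Expanding $\|y_{i+1}\|^2$ and using (11),

$$\|y_\tau\|^2\le2\sum_{i<\tau}\langle w_i,y_i\rangle+24K^2+4\tau .$$

Therefore

$$\sum_{i<\tau}\langle w_i,z-x\rangle\ge s_j\Big(20\tau+\sum_{i<\tau}\langle w_i,y_i\rangle\Big)\ge s_j\Big(18\tau+\tfrac12\|y_\tau\|^2-12K^2\Big)\ge6K^2s_j .$$

The last step holds under either stopping condition. We conclude that $\langle a_j(x),z-x\rangle\ge0.6Ks_j=\lambda_j$.

The method evaluates $a_J(0)$. Its queries have the form $\sum_js_jy^{(j)}$, where $y^{(j)}$ is the current point of the walk at level $j$. Their norms are at most $\sum_j6Ks_j=10\sum_{j\ge1}\lambda_j\le15\cdot4^JR$.

Suppose (8) fails at every query for some $z$ with $\|z\|\le R$. Since $\|z-x\|/P\le\lambda/2$, every query then satisfies $\langle a_0(x),z-x\rangle\ge\lambda_0$. Induction gives $\langle a_J(0),z\rangle\ge\lambda_J>R$, which is impossible.

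**Implementation (a).** Split the coordinates into at most $B=\lceil\log N\rceil$ blocks of size at most $\lceil n/B\rceil$. A walk at level $j$ is identified by the step indices of the walks above it, and its centre is determined by their registers. A table stores the offsets of all walks. We use two recursive procedures.

READ$(j,I)$ returns block $I$ of $a_j$ at the current centre. It assumes that the offsets of this walk and its descendants are in the table. For $j=0$ it makes one oracle call. For $j\ge1$ it runs the walk. At each step it calls READ$(j-1,\cdot)$ for every block, assembles the rounded increment in a separate register, and only then updates $y^{(j)}$. Meanwhile it accumulates block $I$ of $\sum_iw_i$. It makes at most $(BK^2)^j$ oracle calls.

BUILD$(j)$ fills the table, and does nothing for $j=0$. At step $i$, with $y_i$ in its register, it first calls BUILD$(j-1)$. It then finds $u_i$ by $B$ replays of the walk so far, as in Section 4.2, using READ$(j-1,\cdot)$ as the oracle. Finally it performs step $i$. Its cost $\beta_j$ satisfies

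$$\beta_0=0,\qquad\beta_j\le K^2\big(\beta_{j-1}+(B+1)(BK^2)^j\big).$$

BUILD$(J)$ visits every query in the definition of $a_J(0)$, and

$$\beta_J\le2JB^{J+1}K^{2J+2}\le(C\log N)^{J+1}N^{2+2/J}.$$

**Memory.** Only one walk per level is active at a time. By (A.2), its storage is as follows.

- The point $y^{(j)}\in\Lambda$ has norm at most $8K$ and takes $n(\log K+O(1))$ bits.
- The increment lies in $\Lambda$, has norm at most $2$, and takes $O(n)$ bits.
- The values of $a_j$ lie in $\Lambda/(P(10K)^j)$, and $\log(P(10K)^J)=O(\log N)$. Each of the constantly many block registers can therefore be stored exactly in $\lceil n/B\rceil\,O(\log N)=O(n+\log N)$ bits.
- The counters take $O(K^2\log(nK))=O(n+K^2\log K)$ bits.

Since $J\log K\le\log N+7J$, all levels together use

$$n(\log N+O(J))+O(N^{2/J}\log^2N)$$

bits. The table has at most $2K^{2J}$ entries of $O(\log K)$ bits. This proves (a).

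**Implementation (b).** Discard the global table. Each call of READ$(j,\cdot)$ first computes its own offsets by replay, using READ$(j-1,\cdot)$, and keeps them until it returns. These offsets fit within the last displayed bound. Each level multiplies the cost by at most $(K^2(B+1)+1)BK^2\le3B^2K^4$, which gives (b). ∎

### 4.4. Proof of Corollary 2.1

Let $d=\mathcal P(x)-x$ and $a(x)=d/\|d\|$, with $a(x)=0$ if $d=0$. By (A.1), for every $z\in\operatorname{dom}h$,

$$f(\mathcal P(x))-f(z)\le L\langle d,z-x\rangle-\tfrac L2\|d\|^2.\tag{12}$$

Put $\lambda=\sqrt{\varepsilon/L}$. If $f(\mathcal P(x))-f^\star\ge\varepsilon/2$, then

$$\langle d,x^\star-x\rangle\ge\tfrac12(\lambda^2+\|d\|^2)\ge\lambda\|d\|,$$

and $d\ne0$. So Theorem 2, with $N=\sqrt\kappa$, makes some query with $f(\mathcal P(x))-f^\star<\varepsilon/2$.

To locate a good query, record the least value of $\lfloor2f(\mathcal P(x))/\varepsilon\rfloor$ and the index of the call that produced it. By (12), $0\le f(\mathcal P(x))-f^\star\le\frac L2\|x-x^\star\|^2$. These integers therefore lie in an interval of known length $\kappa^{O(1)}$. They can be stored and compared modulo an integer exceeding twice that length, using $O(\log\kappa)$ bits. Run the method a second time, stop at the recorded call, and output its query.

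For a Lipschitz function with subgradient map $w(x)$, take $a(x)=-w(x)/G$ and $\lambda=\varepsilon/(2G)$. By convexity, (8) with $z=x^\star$ implies $f(x)-f^\star<\varepsilon/2$, and the same selection applies.

In both cases, take $J=\min\{\lceil2/\eta\rceil,\lfloor\log N\rfloor\}$. ∎

### 4.5. Proof of Theorem 3 and Proposition 1

Normalize $L=1$ and put $\theta=\sqrt\varepsilon$. For an integer $A\ge1$, we build a cut of depth $A\theta/30$ from at most $A$ steps of the accelerated scheme of [23].

**The inner run.** Let $[\cdot]$ denote rounding to a cubic grid with Euclidean error at most $\theta/(200A)$, and let $t_i=(i+2)/2$. Given a centre $x$, start from $\xi_0=\hat S_0=0$ and iterate

$$d_i=\mathcal P(x+\xi_i)-x-\xi_i,\qquad\hat S_{i+1}=[\hat S_i+t_id_i],\qquad\xi_{i+1}=\Big[\frac{(t_{i+1}-1)(\xi_i+d_i)+\hat S_{i+1}}{t_{i+1}}\Big].$$

Stop at the first $\tau$ with $\tau=A$ or $\|\hat S_\tau\|>A\theta$. Define

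$$S_i=\sum_{l<i}t_ld_l,\qquad\nu=\max\{\|S_\tau\|,A\theta\},\qquad a(x)=\frac{S_\tau}{2\max\{\|\hat S_\tau\|,A\theta\}} .$$

We have $\|\hat S_i-S_i\|\le\theta/200$. Hence the denominator of $a(x)$ lies in $[1.98\nu,2.02\nu]$, and $\|a(x)\|\le0.51$. Moreover, for $i<\tau$,

$$t_i\xi_i-(t_i-1)(\xi_{i-1}+d_{i-1})=S_i+\zeta_i,\qquad\|\zeta_i\|\le\theta/100 .$$

Here and below, terms with index $-1$ have coefficient zero.

Let $p_i=\mathcal P(x+\xi_i)$ and $F_i=f(p_i)-f^\star$. Apply (12) at $x+\xi_i$, with $z=x^\star$ weighted by $t_i$ and $z=p_{i-1}$ weighted by $t_i(t_i-1)$. This gives

$$t_i^2F_i-t_i(t_i-1)F_{i-1}\le\langle t_id_i,\,x^\star-x-S_i-\zeta_i\rangle-\tfrac12\|t_id_i\|^2 .$$

Since $t_i(t_i-1)\le t_{i-1}^2$, summation yields

$$\langle S_\tau,x^\star-x\rangle\ge t_{\tau-1}^2F_{\tau-1}+\tfrac12\|S_\tau\|^2-\frac{\theta}{100}\sum_{i<\tau}\|t_id_i\|.\tag{13}$$

For $i<\tau$ we have $\|S_i\|\le2A\theta$, so $\sum_i\|t_id_i\|\le\nu+4A^2\theta$. The subtracted term in (13) is therefore at most $\nu^2/20$.

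If $F_{\tau-1}\ge\varepsilon/2$, the first two terms on the right of (13) sum to at least $\nu^2/8$. Indeed, either $t_{\tau-1}\ge A/2$ or $\|S_\tau\|\ge0.99\nu$. Consequently,

$$F_{\tau-1}\ge\varepsilon/2\quad\Longrightarrow\quad\langle a(x),x^\star-x\rangle\ge\frac{0.075\,\nu^2}{2.02\,\nu}\ge\frac{A\theta}{30}.\tag{14}$$

**Cost.** Before the last step, $\|d_i\|\le4A\theta$, and hence all queries have $\|\xi_i\|\le6A^2\theta$. By (A.2), the vectors $\xi_i$ and $\hat S_i$ kept between calls take $O(n\log(2A))$ bits.

Apply Theorem 2(a) with $\lambda=A\theta/30$, so that $N=30\sqrt\kappa/A$. Its proof needs only a fixed map $a_0$ with values in $\Lambda/P$, with $\|a_0\|\le1$ and $\|a_0-a\|\le1/P$, that can be read one block at a time. One inner run supplies a block. Accumulate that block of $S_i$ with entrywise rounding error at most $\theta/(P\sqrt n)$ per step, normalize it after the last answer, and round to the nearest point of $\Lambda/P$. Each of these two roundings contributes at most $1/(2P)$ to $\|a_0-a\|$. The accumulator takes $O(n+\log\kappa)$ bits when $A\le N$.

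Choose

$$J=\Big\lceil\sqrt{\log\kappa/\log\log\kappa}\Big\rceil,\qquad A=\big\lceil(C\log\kappa)^{J+1}\kappa^{1/J}\big\rceil .$$

Then $\log A=O(\sqrt{\log\kappa\log\log\kappa})$. For large $\kappa$ we have $A\le N\le\sqrt\kappa$ and $J\le\log N$. The number of calls is at most

$$A\,(C\log N)^{J+1}N^{2+2/J}\le900\,\kappa,$$

and the table takes $O(\kappa)$ bits. By (8) and (14), some inner query has $F_i<\varepsilon/2$. Selecting the output as in Section 4.4 proves Theorem 3.

**Proof of Proposition 1.** Let $\alpha=\sqrt{2\varepsilon/L}$ and $h=0$, and draw $p$ uniformly from the ball of radius $R$. Let $g(x)=\frac L2\|x-p\|^2$ for $\|x-p\|\le\alpha$, and $g(x)=L\alpha\|x-p\|-\varepsilon$ otherwise. Success requires $\|\mathcal P(x)-p\|\le\alpha$. Since $\|\mathcal P(x)-x\|\le\alpha$, it also requires $\|x-p\|\le2\alpha$. Comparing volumes gives $2^M(2\alpha/R)^n\ge1/2$, as claimed. ∎

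### 4.6. Proof of Theorem 4

Rescale so that $D=\delta=1$, and hence $GR=n$. Answer every auxiliary call with $0$. Number the main calls $1,\dots,T$. Let $\sigma_t$ be the state just before main call $t+1$, and let $\sigma_T$ be the final state. Then the $t$-th main query $x_t$ is a function of $(t,\sigma_{t-1})$, and $\sigma_t$ is a function of $(t,\sigma_{t-1},w_t)$.

As a reference experiment, let $w_1,\dots,w_T$ be independent and uniform on $[-1,1]^n$. For a bounded random vector $X$ and a finitely valued random variable $\Sigma$, both functions of this sequence, define

$$\mathcal W(X\mid\Sigma)=\frac1n\sup\mathbb E\langle V,X\rangle .$$

The supremum is over all couplings of the sequence with a vector $V$ that is uniform on $[-1,1]^n$ and independent of $\Sigma$. Write $\mathsf H$ for differential entropy in nats.

**Lemma 2.** The functional $\mathcal W(\cdot\mid\Sigma)$ is nonnegative, subadditive, and at most $(\mathbb E\|X\|^2/n)^{1/2}$. If $X$ has a bounded density, then

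$$\mathcal W(X\mid\Sigma)\ge e^{-2}\exp\big(\mathsf H(X\mid\Sigma)/n\big).$$

*Proof.* The first claims follow from the definition and the Cauchy–Schwarz inequality. For the last, let $F_i$ and $p_i$ be the distribution function and density of $X_i$ given $(X_{<i},\Sigma)$. The variables $U_i=F_i(X_i)$ are independent, uniform on $[0,1]$, and independent of $\Sigma$. Take $V_i=2U_i-1$. Integration by parts gives

$$\mathbb E[V_iX_i]=\mathbb E\int F_i(1-F_i)\ge\mathbb E\,\frac{U_i(1-U_i)}{p_i(X_i)} .$$

Average over $i$ and apply Jensen's inequality, using $\mathbb E\ln\big(U_i(1-U_i)\big)=-2$ and the chain rule for entropy. ∎

For an interval of length $k$ ending at $t$, put

$$S(t,k)=\sum_{t-k<i\le t}w_i,\qquad\omega(t,k)=\mathcal W\big(S(t,k)\mid\sigma_{t-k},\sigma_t\big).$$

**Step 1: information is lost at some time scale.** We claim that some family of disjoint intervals satisfies

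$$\sum\omega(t,k)>2^{-\ell}T.\tag{15}$$

Suppose not. Intervals of length $k$ whose endpoints lie in one residue class modulo $k$ are disjoint. Hence $\sum_{t=k}^T\omega(t,k)\le k2^{-\ell}T$. For $k\le4^\ell$, the average $\bar\omega(k)$ over $T/2<t\le T$ therefore satisfies

$$\bar\omega(k)\le2^{1-\ell}k.\tag{16}$$

Let $m=\lfloor\log\ell\rfloor+1$, $k_{-1}=0$, and $k_j=4^{\ell-\lfloor\ell/2^j\rfloor}$ for $0\le j\le m$. Then $k_0=1$, $k_m=4^\ell$, and for $j\ge1$,

$$k_j\ge4k_{j-1},\qquad2^{-\ell}k_j\le2\sqrt{k_{j-1}}.\tag{17}$$

Fix $t>T/2$ and let $X_j=S(t,k_j)-S(t,k_{j-1})$. Write the memory size as $bn$ bits. The vector $X_j$ is independent of $w_1,\dots,w_{t-k_j}$, and these answers determine $\sigma_{t-k_j}$. The chain rule for mutual information gives

$$\begin{aligned}bn\ln2&\ge\sum_{j=0}^mI\big(\sigma_t;\,(w_i)_{t-k_j<i\le t-k_{j-1}}\ \big|\ w_1,\dots,w_{t-k_j}\big)\\&\ge\sum_{j=0}^m\big(\mathsf H(X_j)-\mathsf H(X_j\mid\sigma_{t-k_j},\sigma_t)\big).\end{aligned}$$

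By (A.3), $\mathsf H(X_j)\ge n\ln\big(2\sqrt{k_j-k_{j-1}}\big)$. By Lemma 2,

$$\exp\big(\mathsf H(X_j\mid\sigma_{t-k_j},\sigma_t)/n\big)\le e^2\big(\omega(t,k_j)+\sqrt{k_{j-1}}\big).$$

Averaging over $t$, and using concavity of the logarithm, (16) and (17), we obtain

$$2^b\ge\prod_{j=0}^m\frac{2\sqrt{k_j-k_{j-1}}}{e^2\big(\bar\omega(k_j)+\sqrt{k_{j-1}}\big)}\ge\frac{2^\ell}{e^2}\prod_{j=1}^m\frac{\sqrt{3k_j}}{5e^2\sqrt{k_{j-1}}}\ge\frac{4^\ell}{e^2\,22^m}>\frac{4^\ell}{256\,\ell^5}.$$

This contradicts the memory bound and proves (15).

**Step 2: aligning the losses.** For each interval of the family, choose a coupling that nearly attains $\omega(t,k)$, closely enough to preserve the strict inequality (15). Complete the family to a partition of $\{1,\dots,T\}$, using independent couplings on the added intervals.

We now define a second experiment. Draw the states at all endpoints of the partition from their joint reference law. Independently, draw one vector $V$ uniformly from $[-1,1]^n$. Then draw the answers in each interval from their conditional law, under that interval's coupling, given $V$ and the two endpoint states.

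In each coupling, $V$ is independent of the pair of endpoint states. So, for every interval, the joint law of $V$, the endpoint states and the answers is the same in the second experiment as in its coupling. This has three consequences.

1. Almost surely, the answers in each interval drive the method from the first endpoint state to the second. Their concatenation is thus a valid run, and its final state is independent of $V$.
2. The initial state and the answers of each interval have their reference law. Hence $\mathbb E\langle w_t,x_t\rangle=0$ for every $t$.
3. By (15), $\mathbb E\sum_t\langle w_t,V\rangle>2^{-\ell}Tn$.

With $z=-V\in\mathcal X$ and $Y=\sum_t\langle w_t,x_t-z\rangle$, we get $\mathbb EY>2^{-\ell}Tn$. Some outcome exceeds this bound, which proves (a).

**Step 3: the output.** Under the hypotheses of (b), $Y\le2Tn$. Therefore

$$\mathbb P\big(Y\ge2^{-\ell}Tn/2\big)\ge2^{-\ell}/4\ge4^{-n}.$$

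The output $\hat x$ is independent of the uniform vector $z$. The volume bound in (A.2) gives

$$\mathbb P\big(\|\hat x-z\|\le\sqrt n/10\big)\le\big(\sqrt{2\pi e}/20\big)^n<4^{-n}.$$

So some outcome has both $Y\ge2^{-\ell}Tn/2$ and $\|\hat x-z\|>\sqrt n/10$. Fix it and set $x^\star=z$. In the present units, $\mu=2^{-\ell}/8$.

At every call, the error $w-\mu(x-z)$ has entries of magnitude at most $1+2\mu\le2$. Over the main calls,

$$\sum_t\langle w_t-\mu(x_t-z),\,z-x_t\rangle=-Y+\mu\sum_t\|x_t-z\|^2\le-Y+4\mu nT\le0 .$$

Thus (10) holds, while $g(\hat x)-g(x^\star)\ge\mu n/200=2^{-\ell}GR/1600$. ∎

## 5. Conclusions

Under reproducible errors, the cancellation that probabilistic analyses assume for rounding errors can be enforced deterministically. In high dimension, with exact evaluations of the proximal gradient map and the objective, this halves the word length of the worst-case analysis at no asymptotic cost in calls. Under non-reproducible adversarial errors, no deterministic method matches the regret of stochastic rounding without asymptotically doubling its word length.

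Two questions remain open. Theorem 4(b) constrains the sum of the error terms in (10), and we do not know whether it persists when each term must be nonpositive. We also do not know whether a deterministic method can achieve $O(\kappa)$ calls and $\frac12\log\kappa+O(1)$ bits per variable simultaneously.

## Appendix A. Some known results

**Proximal gradient inequality.** Under Assumption 1, let $y=\operatorname{prox}_{h/L}(x-(\nabla g(x)+\epsilon)/L)$. For every $z\in\operatorname{dom}h$,

$$f(y)-f(z)\le\tfrac L2\big(\|x-z\|^2-\|y-z\|^2\big)+\langle\epsilon,z-y\rangle.\tag{A.1}$$

This is [23, Lemma 2.3] applied to $g+\langle\epsilon,\cdot\rangle$; see also [1].

**Lattice points.** A ball of radius $\alpha\sqrt m$ in $\mathbb R^m$ has volume at most $(\sqrt{2\pi e}\,\alpha)^m$. Placing unit cubes around integer points gives, for $\alpha\ge1$,

$$\#\{v\in\mathbb Z^m:\|v\|\le\alpha\sqrt m\}\le(7\alpha)^m.\tag{A.2}$$

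**Entropy power inequality** [24]. For independent bounded random vectors $X,Y\in\mathbb R^n$ with bounded densities,

$$e^{2\mathsf H(X+Y)/n}\ge e^{2\mathsf H(X)/n}+e^{2\mathsf H(Y)/n}.\tag{A.3}$$
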